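# Location estimation in quantile-based asymmetric regression with arbitrary index and reference density: one, two or three replicates

Claude

*Autonomous unpublished manuscript*

## Abstract

In regression with quantile-based asymmetric densities, the location function is a conditional quantile whose order is the index of the density. Existing methods need this index to vary smoothly with the covariate. Here the index, the scale and the reference density may change arbitrarily, within fixed bounds, from one design point to the next, and $T$ responses are observed at each of $n$ equispaced points. The reference densities are bounded, have bounded variance and have a peak of order $q\ge2$. For a location function of Hölder smoothness $s$, the pointwise minimax rate is shown to be $n^{-1/(\kappa+1/s)}$. The exponent is $\kappa=2q+1$ for single responses, $\kappa=2+1/q$ for pairs, and $\kappa=2$ for three or more replicates. For a constant location and a normal-type peak, the rates are $n^{-1/5}$, $n^{-2/5}$ and $n^{-1/2}$. Three replicates are thus necessary and sufficient for the rate that holds when all error densities are known. Explicit local polynomial estimators attain the rates.

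*Keywords:* Incidental parameters, Local polynomial fitting, Minimax rate, Modal regression, Two-piece distribution

## 1. Introduction

A quantile-based asymmetric (QBA) density is obtained by stretching the two halves of a symmetric unimodal reference density by different amounts. Its location is both a mode and the quantile of order $\alpha$, where $\alpha$ is the index. See [1] for the family, and [2] for the history of such two-piece constructions.

Gijbels, Karim and Verhasselt [3] made this family the basis of a local likelihood method for quantile regression. Their theory assumes a known index and a known reference density. For an unknown index function they propose a further local polynomial fit, which presupposes smoothness. Their hurricane data have a feature that the method does not use, namely many responses for each value of the covariate (the year). This suggests a question.

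*Can replicates replace all smoothness assumptions on the index, the scale and the reference density, and if so, how many are needed?*

The difficulty is that the location is now a quantile of unknown order, and the order is different at every design point.

Unknown or misspecified reference densities have been studied for a common index. Rank tests of symmetry within the family are given in [4], and misspecified two-piece likelihoods are analysed in [5]. Estimation of the index by the asymmetric Laplace likelihood is treated in [6, 7].

One can also ignore the two-piece structure and estimate the location as a mode [8, 9]. This is slow. For an i.i.d. sample from a density with a peak of order $q$, the minimax rate is $n^{-1/(2q+1)}$ [10, 11]. Moreover, no single-observation estimating function identifies the mode over all unimodal densities [12].

Our question is an incidental parameter problem in the sense of [13], with an infinite-dimensional incidental parameter. Eliminating such parameters through identities between replicates is the idea of functional differencing [14]. Losses that use several observations are studied in [15]. In binary panel models, two and three periods are known to behave differently [16, 17]. We know of no such result for two-piece densities.

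In this paper we determine the minimax rate for every number $T$ of replicates. The assumptions, listed in Section 4.1, keep the index away from 0 and 1 and require a peak of order $q\ge2$. For $q=2$, the order of the normal, logistic and Student-$t$ densities, the rates are as follows.

| | $T=1$ | $T=2$ | $T\ge3$ |
|---|---|---|---|
| constant location | $n^{-1/5}$ | $n^{-2/5}$ | $n^{-1/2}$ |
| twice differentiable location | $n^{-2/11}$ | $n^{-1/3}$ | $n^{-2/5}$ |

The main findings are:

- triples give the rate of [3], although no index and no reference density can be estimated consistently;
- pairs identify the location through a new quadratic identity, even when the density has a flat top;
- pairs nevertheless cannot reach the rate of triples, and we find their exact rate;
- a flatter peak makes the problem harder for single responses, but easier for pairs.

The lower bound for pairs is the main technical contribution. It uses mixtures with nearly matching moments, a familiar device (see e.g. [18]). The mixtures have to consist of two-piece densities, and we obtain them by solving a wave equation.

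Section 2 describes the model, and Section 3 the estimators. The results are stated in Section 4 and discussed in Section 5. All proofs are in the Supplementary Material.

## 2. Quantile-based asymmetric densities with replicated responses

Let $\rho_\alpha(y)=y(\alpha-\mathbb I(y<0))$ be the check function. Let $f$ be a symmetric density that is nonincreasing on $[0,\infty)$. The QBA density with location zero is

$$p(y)=2\alpha(1-\alpha)\,f(\rho_\alpha(y)).\tag{1}$$

Since $f$ is unknown, the scale parameter of [3] is absorbed into it. With $x_i=i/n$, we observe

$$Y_{ij}=\theta(x_i)+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,T.\tag{2}$$

The errors are independent, and $\varepsilon_{ij}$ has a density $p_i$ of the form (1), with index $\alpha_i$ and reference density $f_i$. No relation between $p_1,\dots,p_n$ is assumed. The number $T$ is fixed, and the target is $\theta(x_0)$ for a given $x_0\in[0,1]$.

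## 3. Semiparametric estimation of the location function

### 3.1. Two estimating equations

Let $\varepsilon$ have density (1) and distribution function $F$, and put $\bar F=1-F$. Write $y_+=\max(y,0)$ and $y_-=\max(-y,0)$.

*Triples.* Consider

$$m_3(t)=F(t)^2\,\mathbb E(\varepsilon-t)_+-\bar F(t)^2\,\mathbb E(\varepsilon-t)_-.\tag{3}$$

The equation $m_3(t)=0$ is the stationarity condition for $\{\mathbb E(\varepsilon-t)_+\}^{1/2}+\{\mathbb E(\varepsilon-t)_-\}^{1/2}$. This criterion is what remains of the asymmetric Laplace likelihood of [6, 7] after profiling out scale and index. The function $m_3$ is cubic in $p$, so three responses estimate it without bias.

*Pairs.* The Stieltjes measure $dp$ is positive on the left of zero and negative on the right. Up to sign and reflection, the two parts are dilations of each other. Any scale-invariant quadratic form therefore takes the same value on both. For example, $\int y\,p'(y)^2dy=0$ for smooth $f$.

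We use a form that needs no smoothness. For $r,r'\ge0$ let

$$\Gamma(r,r')=\frac{4rr'}{(r+r')^2}=1-\frac{(r-r')^2}{(r+r')^2},\qquad\Gamma(0,0)=0.$$

Put $G(y,y')=\Gamma(y_-,y'_-)-\Gamma(y_+,y'_+)$ and

$$m_2(t)=\iint G(y-t,y'-t)\,dp(y)\,dp(y').\tag{4}$$

Integration by parts suggests estimating $m_2$ through the mixed derivative $\partial_1\partial_2G$. This derivative is not square integrable at the origin, so it has to be cut off.

### 3.2. Local polynomial estimators

Let $s$ be the smoothness of $\theta$ and $q$ the order of the peak (see Section 4.1). Define

$$\kappa_1=2q+1,\qquad\kappa_2=2+\frac1q,\qquad\kappa_T=2\quad(T\ge3),\qquad\delta=\delta_n=n^{-1/(\kappa_T+1/s)}.\tag{5}$$

Let $\chi$ be a smooth nondecreasing function that equals 0 on $[0,1]$ and 1 on $[2,\infty)$. With $b=\delta^{1/(2q)}$, put

$$\Psi_2(y,y')=\partial_1\partial_2\Big[\chi\Big(\frac{|y|+|y'|}{b}\Big)G(y,y')\Big]$$

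off the axes, and $\Psi_2=0$ on them. Further put

$$\Psi_3(y,y',y'')=\min(y_+,\delta^{-1})\,\mathbb I(y'<0,\,y''<0)-\min(y_-,\delta^{-1})\,\mathbb I(y'>0,\,y''>0).$$

The contribution of the $i$th design point is

$$\ell_i(t)=\begin{cases}-\mathbb I(|Y_{i1}-t|\le\delta)&\text{if }T=1,\\[2pt]\int_0^t\Psi_2(Y_{i1}-z,Y_{i2}-z)\,dz&\text{if }T=2,\\[2pt]\int_0^t\Psi_3(Y_{i1}-z,Y_{i2}-z,Y_{i3}-z)\,dz&\text{if }T\ge3.\end{cases}$$

The first of these is Chernoff's criterion [8].

Take the bandwidth $h=\delta^{1/s}$ and the degree $D=\lceil s\rceil-1$. Let $P_{\mathbf c}(x)=\sum_{j=0}^Dc_j\{(x-x_0)/h\}^j$, with coefficients in the grid $\delta\mathbb Z\cap[-L-1,L+1]$. Here $L$ is the constant of Section 4.1. The estimator is

$$\widehat\theta(x_0)=\widehat c_0,\qquad\widehat{\mathbf c}\in\arg\min_{\mathbf c}\sum_{|x_i-x_0|\le h}\ell_i(P_{\mathbf c}(x_i)).\tag{6}$$

## 4. Asymptotic results

### 4.1. Notations and assumptions

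Fix $\eta\in(0,1/2)$, $L\ge1$, $q\ge1$ and $s>0$. Let $\Theta$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\dots,D$ are bounded by $L$, and whose $D$th derivative is $(s-D)$-Hölder with constant $L$. We also allow $s=\infty$. Then $\Theta$ consists of the constants in $[-L,L]$, and $1/s=0$, $D=0$.

Write $\mu_1=\int|r|f(r)\,dr$.

**Assumptions.**

**(A1)** $\eta\le\alpha\le1-\eta$.

**(A2)** $f(0)\le L$ and $\int r^2f(r)\,dr\le L$.

**(A3)** $f(0)-f(r)\le Lr^q$ for $r\ge0$.

**(A4)** $4f(0)\mu_1\ge1+1/L$.

**(A5)** $f(0)-f(r)\ge r^q/L$ for $0\le r\le1$.

Let $\mathcal P$ be the class of densities (1) that satisfy (A1)–(A4). Let $\mathcal P^*$ be the subclass that also satisfies (A5). Throughout, $c$ and $C$ are positive constants that depend only on $\eta,L,q,s,T$ and the fixed auxiliary functions. Their values may change from line to line.

**Remark 4.1.** One always has $4f(0)\mu_1\ge1$, with equality only for uniform $f$; see (S.1). A uniform density is a QBA density around each of its interior points, so a condition such as (A4) is needed. For large $L$, the normal, logistic and Student-$t$ references (with more than two degrees of freedom) satisfy (A2)–(A5) with $q=2$. The Laplace reference satisfies them with $q=1$. The class $\mathcal P$ allows flat tops, and jumps away from zero.

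### 4.2. Identification and minimax rates

The first result shows that both equations of Section 3.1 identify the location.

**Theorem 4.1.** Let $q\ge1$ and $p\in\mathcal P$, and let $m$ be either $m_2$ or $m_3$. Then

(i) $t\,m(t)\ge0$ for all $t\in\mathbb R$;

(ii) $c|t|\le|m(t)|\le C|t|$ for $|t|\le c$.

**Theorem 4.2.** Assume either that $T\ge2$, $q\ge1$ and $p_1,\dots,p_n\in\mathcal P$, or that $T=1$, $q\ge2$ and $p_1,\dots,p_n\in\mathcal P^*$. Then, for $n\ge C$, $\theta\in\Theta$, $x_0\in[0,1]$ and $k\ge0$,

$$\mathbb P\big(|\widehat\theta(x_0)-\theta(x_0)|>k\delta_n\big)\le Ce^{-ck}.$$

**Theorem 4.3.** Let $q\ge2$, and let $L$ exceed a constant that depends only on $q$. For every $T\ge1$, $x_0\in[0,1]$ and $n\ge C$, every estimator $\widetilde\theta$ satisfies

$$\sup_{\theta\in\Theta}\ \sup_{p_1,\dots,p_n\in\mathcal P^*}\mathbb P\big(|\widetilde\theta-\theta(x_0)|\ge c\,\delta_n\big)\ge\frac1{20}.$$

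For $T\ge3$ this remains true when all $p_i$ are equal to a suitable known density.

For $q\ge2$ and large $L$, the minimax rate over $\mathcal P^*$ is therefore exactly $\delta_n$ in (5). For $T\ge2$ the same holds over $\mathcal P$.

If $1\le q<2$, the class $\mathcal P$ contains the corresponding class for $q=2$, because $\min(r^2,1)\le r^q$. This gives the following consequence.

**Corollary 4.1.** Let $q\ge1$ and let $L$ be large. An estimator of $\theta(x_0)$ with mean absolute error $O(n^{-1/(2+1/s)})$, uniformly over $\Theta$ and $\mathcal P$, exists if and only if $T\ge3$.

## 5. Further discussion

With three replicates, the local polynomial rate of [3] survives the removal of all smoothness assumptions on the index, the scale and the reference density.

With two replicates, the loss comes from the singularity of $\partial_1\partial_2G$. Cutting it off at scale $b$ gives a bias of order $b^{2q}$ and a variance of order $b^{-2}$ per pair. Theorem 4.3 shows that no other use of the pairs improves the resulting rate. The bias decreases as the peak becomes flatter, which is why $\kappa_1$ and $\kappa_2$ move in opposite directions as $q$ grows.

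Several points remain open.

- For pairs and $1\le q<2$, which includes Laplace-type peaks, we have an upper bound and the impossibility in Corollary 4.1, but not the exact rate.
- The lower bounds for $T\le2$ let the reference density vary with the design point. A common reference shape may allow faster rates.
- The estimators use $s$, $L$ and, for $T\le2$, also $q$. Data-driven tuning and finite-sample performance have not been studied.

# SUPPLEMENTARY MATERIAL

Sections S1, S2 and S3 contain the proofs of Theorems 4.1, 4.2 and 4.3 respectively.

## S1. Proof of Theorem 4.1

Replacing $\varepsilon$ by $-\varepsilon$ replaces $\alpha$ by $1-\alpha$ and $m(t)$ by $-m(-t)$. It thus suffices to consider $t\ge0$.

### S1.1. Triples

Put $U(t)=\mathbb E(\varepsilon-t)_+$ and $V(t)=\mathbb E(\varepsilon-t)_-$. From (1),

$$F(0)=\alpha,\qquad U(0)=\frac{1-\alpha}{\alpha}\mu_1,\qquad V(0)=\frac{\alpha}{1-\alpha}\mu_1.$$

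Hence $m_3(0)=0$. The function $m_3$ is locally Lipschitz, and almost everywhere

$$m_3'=2p\,(UF+V\bar F)-F\bar F.$$

At zero the right-hand side equals $\alpha(1-\alpha)(4f(0)\mu_1-1)$, which lies in $[c,C]$ by (A1), (A2) and (A4). By (A2) and (A3), it differs from this value by at most $Ct$ for $0\le t\le1$. This proves (ii).

For (i), fix $t>0$. If $\bar F(t)=0$, then $m_3(t)=0$. Otherwise

$$g_+(r)=p(t+\bar F(t)r)\qquad\text{and}\qquad g_-(r)=p(t-F(t)r)$$

are probability densities on $(0,\infty)$, with means $U(t)/\bar F(t)^2$ and $V(t)/F(t)^2$.

The function $r\mapsto\rho_\alpha(t-F(t)r)-\rho_\alpha(t+\bar F(t)r)$ is convex, vanishes at zero and is negative for small $r>0$. Since $p$ is a nonincreasing function of $\rho_\alpha$, there is an $r_0\in(0,\infty]$ such that $g_+\le g_-$ below $r_0$ and $g_+\ge g_-$ above it. Therefore $g_+$ has the larger mean, which is to say that $m_3(t)\ge0$.

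### S1.2. Pairs

By Khintchine's representation, $f(r)=\lambda((|r|,\infty))$ almost everywhere, for a measure $\lambda$ on $(0,\infty)$. Its moments of orders $0,1,2,3$ are $f(0)$, $1/2$, $\mu_1$ and $\frac32\int r^2f$. Hence

$$\iint(v-v')^2\,d\lambda(v)\,d\lambda(v')=\tfrac12\,(4f(0)\mu_1-1).\tag{S.1}$$

Up to the factor $2\alpha(1-\alpha)$, the measure $dp$ puts mass $d\lambda(v)$ at $-v/(1-\alpha)$ and mass $-d\lambda(v)$ at $v/\alpha$. Scale invariance of $\Gamma$ gives $m_2(0)=0$. By (A2) and (A3),

$$|dp|([-r,r])\le C\min(r^q,1).\tag{S.2}$$

*Upper bound.* We have $|G|\le1$, and $G$ is locally Lipschitz off the origin with $|\nabla G|\le C/(|y|+|y'|)$. It follows that

$$|G(y-t,y'-t)-G(y,y')|\le\frac{Ct}{\max(|y|,|y'|)}.$$

By (S.2),

$$|m_2(t)|\le Ct\int_0^\infty|dp|([-r,r])^2\,r^{-2}\,dr\le Ct.$$

*Lower bound.* Fix $t>0$ and let $J=(\alpha t,\infty)$. Write $l_v=t+v/(1-\alpha)$ and $r_v=|v/\alpha-t|$. Seen from $t$, the mass of $dp$ on the right sits at the distances $r_v$, $v\in J$. The mass on the left is $\xi_1+\xi_2$, where

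- $\xi_1$ puts mass $d\lambda(v)$ at distance $l_v$, for $v\in J$;
- $\xi_2$ puts mass $d\lambda(v)$ at distance $l_v$ and mass $-d\lambda(v)$ at distance $r_v$, for $v\notin J$.

The kernel $\Gamma(r,r')=4\int_0^\infty(re^{-zr})(r'e^{-zr'})\,z\,dz$ is positive semidefinite. So $\iint\Gamma\,d\xi_2\,d\xi_2\ge0$.

For $v\in J$ and $v'\notin J$ we have $l_v\ge l_{v'}\ge r_{v'}$, and $\Gamma(l_v,\cdot)$ is increasing on $[0,l_v]$. So $\iint\Gamma\,d\xi_1\,d\xi_2\ge0$.

Dropping these two terms gives

$$\begin{aligned}\frac{m_2(t)}{4\alpha^2(1-\alpha)^2}&\ge\iint_{J^2}\{\Gamma(l_v,l_{v'})-\Gamma(r_v,r_{v'})\}\,d\lambda\,d\lambda\\&=\iint_{J^2}\Big\{\frac{(v-v')^2}{(v+v'-2\alpha t)^2}-\frac{(v-v')^2}{(v+v'+2(1-\alpha)t)^2}\Big\}\,d\lambda\,d\lambda\\&\ge4\alpha t\iint_{J^2}\frac{(v-v')^2}{(v+v')^3}\,d\lambda\,d\lambda .\end{aligned}$$

This proves (i).

By (A4), the integral in (S.1) is at least $1/(2L)$. By (A2), the region $\max(v,v')>B$ contributes at most $C/B$ to it. By (A3), the region $\min(v,v')\le t$ contributes at most $Ct^q$ when $t\le1$. For a large fixed $B$ and $t\le c$, the square $(t,B]^2\subset J^2$ thus contributes at least $1/(4L)$. Hence $m_2(t)\ge ct$, which completes the proof of (ii). ∎

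## S2. Proof of Theorem 4.2

Let $n_h$ be the number of design points with $|x_i-x_0|\le h$. Then $n_h\asymp nh=\delta^{-\kappa_T}$. Put $a=\delta^{q+1}$ if $T=1$, and $a=\delta^2$ otherwise.

### S2.1. A necessary lemma

**Lemma S2.1.** Fix $B\ge1$ and let $|t|\le B$. Put $k=|t|/\delta$ and $Z=\ell_i(\theta(x_i)+t)-\ell_i(\theta(x_i))$. For large $n$, and with constants that may depend on $B$,

(i) $\mathbb EZ\ge a(ck^2-C)$;

(ii) $\mathbb EZ\le Ca$ if $k\le B$;

(iii) $\mathbb EZ^2\le Cn_ha^2(1+k)^2$ and $|Z|\le Cn_ha(1+k)$.

*Proof.* Write $p=p_i$.

*Case $T=1$.* Here $\mathbb EZ=\int_{-\delta}^\delta\{p(y)-p(t+y)\}\,dy$. By (A3), (A5) and monotonicity,

$$c|y|^q\le p(0)-p(y)\le C|y|^q\qquad\text{for }|y|\le B+1.$$

This gives (ii), and also $\mathbb EZ\ge\delta^{q+1}\{c(k-1)_+^q-C\}$. Since $q\ge2$, (i) follows. Finally $\mathbb EZ^2\le C\delta\asymp n_ha^2$ and $|Z|\le1\le Cn_ha$.

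*Case $T\ge3$.* By (A2), truncation at $1/\delta$ changes a partial mean by at most $C\delta$. Hence

$$\Big|\mathbb EZ-\int_0^tm_3\Big|\le C\delta|t|.$$

By Theorem 4.1, $\int_0^tm_3\ge ct^2$ for $|t|\le B$, and $\int_0^tm_3\le Ct^2$ for $|t|\le c$. This gives (i) and (ii). Further, $\mathbb EZ^2\le Ct^2$ and $|Z|\le|t|/\delta$, which gives (iii).

*Case $T=2$.* The function $G_b(y,y')=\chi((|y|+|y'|)/b)\,G(y,y')$ is bounded and vanishes on the axes. It is the double integral from the origin of $\Psi_2$, and

$$|\Psi_2(y,y')|\le C(|y|+|y'|)^{-2}\,\mathbb I(|y|+|y'|\ge b).\tag{S.3}$$

Integration by parts in each variable gives

$$\mathbb E\Psi_2(\varepsilon_{i1}-z,\varepsilon_{i2}-z)=\iint G_b(y-z,y'-z)\,dp(y)\,dp(y').$$

This differs from $m_2(z)$ by at most $|dp|([z-2b,z+2b])^2$.

Let $M=|dp|([-|t|-2b,|t|+2b])$, so that $M\le C(|t|+b)^q$ by (S.2). The integral of $|dp|([z-2b,z+2b])$ over $z$ between $0$ and $t$ is at most $M\min(|t|,4b)$. Therefore

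$$\Big|\mathbb EZ-\int_0^tm_2\Big|\le M^2\min(|t|,4b)\le C\delta|t|+Cb\,t^2.$$

Since $b\to0$, Theorem 4.1 gives (i) and (ii) as before. By (S.3) and the boundedness of $p$, we have $\mathbb EZ^2\le Ct^2b^{-2}$ and $|Z|\le C|t|b^{-2}$. Since $b^{-2}=\delta^{-1/q}\asymp n_h\delta^2$, (iii) follows. ∎

### S2.2. Proof of the theorem

By Taylor's formula, there is a grid point $\mathbf c^*$ with $|P_{\mathbf c^*}-\theta|\le C\delta$ on the window $|x-x_0|\le h$. All candidate polynomials are uniformly bounded on the window, so Lemma S2.1 applies.

Let $\mathbf c$ be a grid point with $\|\mathbf c-\mathbf c^*\|=k\delta$, $k\ge1$. Equivalence of norms on polynomials of degree $D$ gives, for large $n$,

$$\sum_{|x_i-x_0|\le h}(P_{\mathbf c}-P_{\mathbf c^*})^2(x_i)\ge c\,n_hk^2\delta^2 .$$

Consider

$$S=\sum_{|x_i-x_0|\le h}\{\ell_i(P_{\mathbf c}(x_i))-\ell_i(P_{\mathbf c^*}(x_i))\}.$$

By Lemma S2.1, $S$ has mean at least $n_ha(ck^2-C)$ and variance at most $Cn_h^2a^2k^2$. Its terms are independent and bounded by $Cn_hak$. For $k\ge C$, Bernstein's inequality gives $\mathbb P(S\le0)\le e^{-ck}$.

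The event $\widehat{\mathbf c}=\mathbf c$ implies $S\le0$. Summing over the lattice gives $\mathbb P(\|\widehat{\mathbf c}-\mathbf c^*\|>k\delta)\le Ce^{-ck}$. Since $|c_0^*-\theta(x_0)|\le C\delta$, the theorem follows. ∎

## S3. Proof of Theorem 4.3

In this section $q\ge2$, and $H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$. A *mixture* is a density on $\mathbb R^T$ of the form $\int p^{\otimes T}d\pi(p)$, where $\pi$ is a probability measure on $\mathcal P^*$. A superscript $t$ denotes translation by $t$ in every coordinate, so that $P^t(\mathbf y)=P(y_1-t,\dots,y_T-t)$.

**Lemma S3.1.** For each $t\in(0,1]$ there are mixtures $P_0$ and $P_1$ with $H^2(P_0,P_1^t)\le Ct^{\kappa_T}$.

### S3.1. Reduction to Lemma S3.1

Take $\theta_0=0$ and $\theta_1(x)=c_1\delta\,\psi((x-x_0)/h)$, where $\psi$ is a smooth bump with $0\le\psi\le1=\psi(0)$, supported in $[-1,1]$. If $s=\infty$, take $\theta_1=c_1\delta$. For small $c_1$ we have $\theta_1\in\Theta$.

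At each design point with $t=\theta_1(x_i)>0$, draw $p_i$ from the mixing distribution of $P_0$ under $\theta_0$, and from that of $P_1$ under $\theta_1$. The draws are independent. At the other points, use one fixed density under both hypotheses.

The two resulting laws of the data are product measures. Their squared Hellinger distance is at most $Cn_h(c_1\delta)^{\kappa_T}$, which is at most 1 for small $c_1$. When $H^2\le1$, every test has an error probability of at least $(1-\sqrt3/2)/2>1/20$ under one of the two laws [19, Theorem 2.2]. This proves the theorem, with $c=c_1/2$.

### S3.2. Preliminaries

Let $v(r)=(1+r^q)^{-6/q}$ and $\nu(x)=-e^xv'(e^x)$. Then

$$\nu(x)\asymp e^{-qx_--6x_+},\qquad|\nu^{(j)}|\le C_j\,\nu\quad(j\ge1).$$

For a function $\beta$ on $\mathbb R$ and $\tau\in\mathbb R$, define

$$\Phi_\tau\beta(y)=\int_{\ln|y|-\tau\operatorname{sgn}y}^\infty\beta(x)\,dx=\int\beta(x)\,\mathbb I(-e^{x-\tau}\le y\le e^{x+\tau})\,dx .$$

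For a function of two variables, $\Phi_\tau$ acts on each variable.

Call $\beta$ *admissible* if $\nu/2\le\beta\le3\nu/2$. In that case $\Phi_\tau\beta$ is proportional to a density (1). Its index is $e^{-\tau}/(2\cosh\tau)$, and its reference density is proportional to $\Phi_0\beta(2r\cosh\tau)$.

Fix $\tau_1\in(0,1]$ so that (A1) holds for $|\tau|\le\tau_1$. Assumptions (A2), (A3) and (A5) then hold for large $L$, by comparison with $v$. So does (A4), by (S.1). Put

$$w(\tau)=(\tau_1^2-\tau^2)_+^{2q}.$$

We work with unnormalized mixtures, whose total masses are bounded away from zero. Normalizing two such functions multiplies their Hellinger distance by at most a constant.

For $T\ge3$, take $P_0=P_1\propto(\Phi_0\nu)^{\otimes T}$. The density proportional to $\Phi_0\nu$ has finite Fisher information for location, so $H^2\le Ct^2$. No mixing is involved, which also proves the last sentence of Theorem 4.3.

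### S3.3. Proof of Lemma S3.1 for single responses

Identify $(\tau,x)$ with the interval $[-A,B]=[-e^{x-\tau},e^{x+\tau}]$. Let $\Pi$ be the measure $w(\tau)\nu(x)\,d\tau\,dx$ on intervals, and let $P_1(y)$ be the $\Pi$-measure of the intervals that contain $y$. Then $P_1=\int w\,\Phi_\tau\nu\,d\tau$ is an unnormalized mixture. Its translate $P_1^t$ corresponds in the same way to the image $\Pi^t$ of $\Pi$ under translation of intervals by $t$.

Put $d(\tau)=(\tau_1-|\tau|)_+$ and $\mathcal S=\{e^xd(\tau)\ge C_2t\}$, with $C_2$ large. On $\mathcal S$, translation by $\pm t$ changes $\tau$ and $x$ by at most $Cd(\tau)/C_2$.

Translation preserves $dA\,dB$, and the density of $\Pi$ with respect to this measure is $w(\tau)\nu(x)e^{-2x}/2$. Moreover $|(\ln w)'|\le C/d$ and $|(\ln\nu)'|\le C$. So, for $C_2$ large enough,

$$\tfrac12\le\frac{d\Pi^t}{d\Pi}\le\tfrac32\qquad\text{on }\mathcal S.$$

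Also, the set $\{e^xd(\tau)\ge2C_2t\}$ is translated into $\mathcal S$.

Let $P_0$ correspond to the measure that equals $\Pi^t$ on $\mathcal S$ and $\Pi$ off $\mathcal S$. For each $\tau$, the density of this measure is $w(\tau)$ times an admissible function. Hence $P_0$ is an unnormalized mixture, and $P_0(y)\ge c(1+|y|)^{-6}$.

The $w$-measure of $\{d(\tau)\le z\}$ is at most $C\min(1,z)^{q+1}$. Therefore

$$\begin{aligned}|P_0(y)-P_1^t(y)|&\le2\,\Pi\big(e^xd(\tau)<2C_2t,\ e^{x+1}\ge|y|-t\big)\\&\le C\int_{e^{x+1}\ge|y|-t}\nu(x)\min(1,te^{-x})^{q+1}\,dx\\&\le\frac{Ct^{q+1}}{(t+|y|)(1+|y|)^6}.\end{aligned}$$

It follows that $\int(P_0-P_1^t)^2/P_0\le Ct^{2q+1}$, as required.

### S3.4. Proof of Lemma S3.1 for pairs

Put $\varpi(y,y')=(1+|y|)^{-6}(1+|y'|)^{-6}$ and $\|g\|_*^2=\iint g^2/\varpi$. Let

$$\bar P=\int w(\tau)\,\Phi_\tau(\nu\otimes\nu)\,d\tau,\qquad\dot P=-(\partial_1+\partial_2)\bar P .$$

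Then $\bar P\asymp\varpi$. Since $q\ge2$, the function $\Phi_\tau\nu$ is continuously differentiable, and its derivatives up to order two are $O((1+|y|)^{-6})$ almost everywhere. Hence

$$\|\bar P^t-\bar P-t\dot P\|_*\le Ct^2.\tag{S.4}$$

We shall imitate the term $t\dot P$ by changing only the mixing distribution.

**Step 1. An exact representation of $\dot P$.** Let $u(x)=e^{-x}\nu(x)$ and $R=u\otimes\nu-\nu\otimes u$. Define

$$\begin{aligned}N_3(x,x')&=\tfrac14\iint_{z+z'\ge x+x',\ z-z'\ge x-x'}R(z,z')\,dz\,dz',\\N_1&=-\tfrac12(u\otimes\nu+\nu\otimes u)-2(\partial_1^2+\partial_2^2)N_3,\\N_0&=-(u'\otimes\nu+\nu\otimes u').\end{aligned}$$

Since $R$ is antisymmetric, all three kernels are symmetric. By d'Alembert's formula, $(\partial_1^2-\partial_2^2)N_3=R/2$.

For signs $\sigma,\sigma'\in\{-1,1\}$, put $\mathcal D=\sigma\partial_1+\sigma'\partial_2$. Then

$$\mathcal D^3=\sigma\partial_1(\partial_1^2+3\partial_2^2)+\sigma'\partial_2(3\partial_1^2+\partial_2^2).$$

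Substituting the definition of $N_1$ and the wave equation gives

$$\mathcal DN_1+\mathcal D^3N_3=-\sigma\,u'\otimes\nu-\sigma'\,\nu\otimes u'.\tag{S.5}$$

Every partial derivative, of any order, of $N_0$, $N_1$ and $N_3$ is bounded by a constant times

$$\omega(x,x')=\exp\{-|x_--x'_-|-5(x_++x'_+)\}.\tag{S.6}$$

For the product terms this is immediate. For $N_3$, assume by symmetry that $x\ge x'$. The region of integration is $\{z\ge x,\ |z'-x'|\le z-x\}$, and derivatives pass onto $R$. On this region $z\ge z'$, so every derivative of $R$ is $O(\nu(z)u(z'))$. There are two cases.

- If $x'\le0$, use $u(z')\le Ce^{z'}$. This gives the bound $Ce^{x'-x}\int_x^\infty\nu(z)e^z\,dz\le Ce^{x'-x-5x_+}$.
- If $x'>0$, use $u(z')\le Ce^{-5z'}$. This gives the bound $C\int_x^\infty e^{-6z-5(x'-z+x)}\,dz\le Ce^{-6x-5x'}$.

Both bounds are $O(\omega(x,x'))$.

Now fix $(y,y')$ off the axes, with signs $(\sigma,\sigma')$. At this point $\partial_\tau\Phi_\tau N=-\Phi_\tau\mathcal DN$. Also

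$$-\partial_y\Phi_\tau\nu(y)=(\sigma\cosh\tau-\sinh\tau)\,\Phi_\tau(-u')(y).$$

Together with (S.5), these identities give

$$-(\partial_1+\partial_2)\Phi_\tau(\nu\otimes\nu)=-\cosh\tau\,\big(\partial_\tau\Phi_\tau N_1+\partial_\tau^3\Phi_\tau N_3\big)-\sinh\tau\,\Phi_\tau N_0 .$$

Multiply by $w$ and integrate by parts in $\tau$. With $w_0=-w\sinh$, $w_1=(w\cosh)'$ and $w_3=(w\cosh)'''$, we obtain

$$\dot P=\sum_{l\in\{0,1,3\}}\int w_l(\tau)\,\Phi_\tau N_l\,d\tau.\tag{S.7}$$

**Step 2. Truncation.** Let $N$ be one of the three kernels, and let $|\tau|\le\tau_1$. Take a smooth $\zeta$, supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}\zeta(x-j)=1$. For $J\in\mathbb R$ put

$$N^{jk}(x,x')=\zeta(x-j)\,\zeta(x'-k)\,N(x,x'),\qquad N^{[J]}=\sum_{|j|+|k|\le J}N^{jk}.$$

The function $\Phi_\tau N^{jk}$ is bounded by $C\omega(j,k)$. It vanishes unless $|y|\le e^{j+2}$ and $|y'|\le e^{k+2}$. Thus

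$$\|\Phi_\tau N^{jk}\|_*\le C\exp\{-|j_--k_-|-\tfrac12(j_-+k_-)-\tfrac32(j_++k_+)\}.$$

Summing over $|j|+|k|>J$ gives, for every real $J$,

$$\|\Phi_\tau(N-N^{[J]})\|_*\le Ce^{-J/2}.\tag{S.8}$$

**Step 3. Decomposition into squares.** Expand $N^{jk}$ in a real Fourier series on the square of side 2 centred at $(j,k)$. By (S.6), the absolute values of the coefficients sum to at most $C\omega(j,k)$. Hence $N^{jk}=\sum_ic_i\,\varphi_i\otimes\varphi_i'$ with $c_i\ge0$. The functions $\varphi_i$ and $\varphi'_i$ are bounded in absolute value by $\nu/4$, and are supported within distance 1 of $j$ and of $k$ respectively. Moreover $\sum_ic_i\le CA_{jk}$, where

$$A_{jk}=\exp\{-|j_--k_-|+q(j_-+k_-)+j_++k_+\}\asymp\frac{\omega(j,k)}{\nu(j)\nu(k)}.$$

We have $\sum_{|j|+|k|\le J}A_{jk}\le Ce^{qJ}$. For $j,k\le0$ this follows from the factor $e^{-|j-k|}$. In the other cases it follows from $A_{jk}\le e^{(q-1)(|j|+|k|)}$.

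Since $N^{[J]}$ is symmetric, each product $\varphi\otimes\varphi'$ in its expansion may be replaced by $\frac14\{(\varphi+\varphi')^{\otimes2}-(\varphi-\varphi')^{\otimes2}\}$. This gives $N^{[J]}=N^{[J],+}-N^{[J],-}$, where both terms have the form

$$\sum_i\lambda_i\,\beta_i\otimes\beta_i,\qquad\lambda_i\ge0,\quad|\beta_i|\le\nu/2,\quad\sum_i\lambda_i\le C_1e^{qJ}.\tag{S.9}$$

We also need a gradient bound. Suppose that $\beta_i$ comes from the piece $(j,k)$, and put $m=\min(j_-,k_-)$. Then

$$|\Phi_\tau\beta_i(y)|\le Ce^{-qm}(1+|y|)^{-6},\qquad|\partial_y\Phi_\tau\beta_i(y)|\le Ce^{-(q-1)m}(1+|y|)^{-6}.$$

Further, $A_{jk}\,e^{-(2q-1)m}\le e^{(q-1)(|j|+|k|)}$, because $q\ge2$. Summing over $|j|+|k|\le J$ gives, almost everywhere,

$$|\nabla\Phi_\tau N^{[J],\pm}|\le Ce^{(q-1/2)J}\,\varpi.\tag{S.10}$$

**Step 4. The two mixtures.** For $|\tau|<\tau_1$ with $w_l(\tau)\ne0$, define $J_l=J_l(\tau)$ by

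$$3C_1t\,|w_l(\tau)|\,e^{qJ_l}=w(\tau).\tag{S.11}$$

Put

$$P_0=\bar P+t\sum_l\int|w_l|\,\Phi_\tau N_l^{[J_l],\,\operatorname{sgn}w_l}\,d\tau,\qquad P_1=\bar P+t\sum_l\int|w_l|\,\Phi_\tau N_l^{[J_l],\,-\operatorname{sgn}w_l}\,d\tau .$$

By (S.9) and (S.11), the total kernel at each $\tau$ has the form $w\,\nu\otimes\nu+\sum_i\lambda_i'\beta_i\otimes\beta_i$, with $\lambda'_i\ge0$ and $\sum_i\lambda_i'\le w$. This kernel equals

$$\Big(w-\sum_i\lambda_i'\Big)\nu\otimes\nu+\sum_i\frac{\lambda_i'}2\big\{(\nu+\beta_i)^{\otimes2}+(\nu-\beta_i)^{\otimes2}\big\}.$$

The functions $\nu\pm\beta_i$ are admissible. So $P_0$ and $P_1$ are unnormalized mixtures, and both are at least $\bar P/4$.

Finally, write

$$P_1^t-P_0=\{\bar P^t-\bar P-t\dot P\}+\{t\dot P-(P_0-P_1)\}+\{(P_1-\bar P)^t-(P_1-\bar P)\}.$$

The three terms are bounded in $\|\cdot\|_*$ as follows.

- By (S.4), the first is at most $Ct^2$.
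- By (S.7) and (S.8), the second is at most $Ct\sum_l\int|w_l|\,e^{-J_l/2}\,d\tau$.
- By (S.10), the third is at most $Ct^2\sum_l\int|w_l|\,e^{(q-1/2)J_l}\,d\tau$. By (S.11), this is at most $Ct\sum_l\int w\,e^{-J_l/2}\,d\tau$.

Again by (S.11), $e^{-J_l/2}=(3C_1t\,|w_l|/w)^{1/(2q)}$. With $d(\tau)$ as in Section S3.3, we have $w\asymp d^{2q}$ and $|w_l|\le Cd^{2q-3}$. Hence $\int(w+|w_l|)(|w_l|/w)^{1/(2q)}\,d\tau$ is finite, and

$$\|P_1^t-P_0\|_*\le Ct^{1+1/(2q)}.$$

Since $P_0\ge c\varpi$, we conclude that $H^2(P_0,P_1^t)\le Ct^{2+1/q}=Ct^{\kappa_2}$. This completes the proofs of Lemma S3.1 and Theorem 4.3. ∎
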